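\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\I}{{\bf I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rt}{\widetilde\varrho_2}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\medskip{\bf #1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{{\bf A SHORT PROOF OF THE HEAVY-TRAFFIC FORMULA FOR LOST MESSAGES}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Messages of bounded random length enter an $M/GI/1$ queue with a random
number of waiting places, and may be lost by overflow or by corruption.
Abramov found the asymptotic loss probability when the load is $1+\eps$, the
buffer is of order $1/\eps$, and the normalized service times have convergent
second moments and bounded third moments. We derive his theorem from one
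balance identity for the queue length at departures, without Tauberian or
renewal theorems. The numbers of places offered to successive messages are
assumed independent of the traffic, but may depend on one another in any way.
For a number of places that is drawn once and then kept, a further short
argument gives remainder terms. Examples show that some secondary formulas of
the original paper need correction.
\end{abstract}

\section{Introduction}

\head{1.1. Earlier work.}
A message sent as a group of packets is lost if the buffer has no room for it
or if one of its packets is corrupted. Redundant packets make corruption
rarer but raise the load. To weigh these effects, Abramov [1] computed the
loss probability of a large buffer whose load is slightly above 1.

His proof has four stages. The system is replaced by one whose capacity is
drawn only once. The mean busy period of that system is expressed by the
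recurrence of Tomk\'o [14]. An asymptotic theorem of Tak\'acs [13] is applied
to the recurrence. Finally, an expansion of Subhankulov [12] is inserted in
the result. Tauberian theorems of Postnikov [11] give refinements at load 1.
The later survey [2] uses the same analytic tools.

For a constant capacity there are other approaches to heavy traffic. Whitt
[15] obtains limits for loss proportions. Miyazawa [10, Section 4.2], whose
work is the closest in method to ours, finds the limit of the stationary queue
length in a finite $GI/G/1$ queue by means of the basic adjoint relationship
and Palm distributions.

\head{1.2. The queueing model.}
Arrivals are Poisson with rate $\lambda$. Service times are independent, with
a distribution $B$ of finite positive mean. Put
$\varrho_j=\lambda^j\int_0^\infty x^j\,{\rm d}B(x)$, $\varrho=\varrho_1$ and
$\eps=\varrho-1$. Let $\nu_1,\nu_2,\dots$ be independent message lengths with
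a fixed distribution on $\{1,\dots,\nu^*\}$. For a buffer of $N$ packets set
\[
\zeta=\max\{k\ge0:\nu_1+\dots+\nu_k\le N\},\qquad \kappa=N/\E\nu_1 .
\]
The system starts empty. The $i$th message finds $\xi_i$ messages present and
is {\it refused} if $\xi_i>\zeta_i$. Each {\it threshold} $\zeta_i$ is
distributed as $\zeta$. As is implicit in [1], the sequence $(\zeta_i)$ is
independent of the arrival and service times. In [1] it is also stationary and
ergodic, which we do not need. Each message is corrupted with probability $p$,
independently of everything else. The parameters $\lambda$, $B$ and $p$ may
vary with $N$.

Let $P$ and $R$ be the numbers of messages processed and refused in the first
busy period. As in [1, (5.1)], the loss probability is
\begin{equation}\label{Pi}
\Pi=\frac{\E R+p\,\E P}{\E R+\E P}.
\end{equation}
The long-run proportion of losses is treated in the Note in Section 5.

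\head{1.3. The method and what it saves.}
We use a function $g$ of the queue length which, refusals apart, gains the
same amount $m$ on average in every service. Over a busy period the refusals
must remove this gain. They occur when the queue length is near $\kappa$, so
each removes about the slope of $g$ at $\kappa$. The refusal rate is therefore
about $m$ divided by this slope.

None of the four stages above is needed, nor is a diffusion limit or a
stationary distribution. Apart from elementary inequalities we use Wald's
identity and, to locate $\zeta$, Hoeffding's inequality. The argument also
avoids two gaps in [1]. The first stage there changes the mean busy period
(Example 1 below), and the last stage lets $B$ vary in a limit established for
fixed $B$.

Balancing the drift of a test function is an old idea. Kingman [8] used a
quadratic function. Hurtado-Lange and Maguluri [7] use exponential ones and,
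as we do, control the second moment of a boundary term by its first moment.
Asmussen and Pihlsg{\aa}rd [3] compute loss rates by martingales. The
contribution here is a form of this idea that gives Abramov's theorem
directly, random thresholds included.

\head{1.4. The main result.}
Section 1.4 of [1] singles out the regime $\varrho=1+\eps$. We take as the
main theorem its Theorem 5.3, on which the redundancy criterion
[1, (6.1)] rests.

\head{Theorem} (Abramov). {\it Let $N\to\infty$, $\eps\downarrow0$, $p\to0$
and $\eps\zeta\to C>0$. Suppose that $\varrho_3$ is bounded and
$\varrho_2\to\rt$.

$(i)$ If $p/\eps\to D\ge0$, then
$\displaystyle\Pi=\Big(D+\frac{e^{2C/\rt}}{e^{2C/\rt}-1}\Big)\eps+o(\eps)$.

$(ii)$ If $p/\eps\to\infty$, then $\Pi=p+O(\eps)$.}

\medskip
We prove this statement in full. Theorem 5.1 below also allows $C=0$,
$\eps=0$, arbitrary $p$ and a weaker moment condition.

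\head{1.5. Plan of the paper.}
Section 2 describes a busy period and Section 3 proves the balance identity.
Sections 4 and 5 deduce the main theorem, along with the limits for a fixed
load. Section 6 is not needed for these results. It concerns the finer
statements of [1], several of which are false as printed. We prove them, in
corrected form, for a capacity drawn once, and give the counterexamples.

\section{The system during a busy period}

Let $A_n$ and $R_n$ be the numbers of arrivals and refusals during the $n$th
service. Let $X_n$ be the number of messages left when it ends, with $X_0=0$.
Then $P=\min\{n\ge1:X_n=0\}$, and
\begin{equation}\label{rec}
X_n+R_n=(X_{n-1}-1)^++A_n,\qquad 0\le X_n\le N,\qquad 0\le R_n\le A_n .
\end{equation}
Let ${\cal F}_n$ be generated by all the thresholds and the history up to the
$n$th departure. Each $A_n$ is independent of ${\cal F}_{n-1}$ and is
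distributed as a variable $A$ with
\[
a(z)=\E z^A=\int_0^\infty e^{-\lambda x(1-z)}\,{\rm d}B(x).
\]
The factorial moments of $A$ are the $\varrho_j$, and
$\PP\{A=0\}\ge e^{-\varrho}$ by Jensen's inequality.

For a constant threshold $k$ the recursion reads
$X_n=\min\{k,(X_{n-1}-1)^++A_n\}$. Drive it by the same variables $A_n$, let
$P_k$ be its return time to 0, and put $Q_k=\E P_k$. A run of $k$ zeros among
the $A_n$ empties this system, so $Q_k<\infty$. The recursion is monotone, and
a refusal in the original system leaves $X_n\ge\lfloor N/\nu^*\rfloor$. Hence
\begin{equation}\label{sand}
P_{\lfloor N/\nu^*\rfloor}\le P\le P_N .
\end{equation}

Denote averages over the busy period by
\[
\av{Y_n}=\frac1{\E P}\,\E\sum_{n=1}^PY_n,\qquad\mbox{and put}\qquad
r=\av{R_n}=\frac{\E R}{\E P}.
\]
Wald's identity says that $\av{f(A_n)}=\E f(A)$ for $f\ge0$. Since
$P+R=1+A_1+\dots+A_P$, it gives the known relation (see [1], [16])
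\begin{equation}\label{wald}
\E R=1+\eps\,\E P .
\end{equation}

Next we locate the refusals. Put $w=N^{3/4}$ and
$\eta=\PP\{|\zeta-\kappa|>w\}$. By Hoeffding's inequality [6],
$\nu_1+\dots+\nu_k$ deviates from its mean by $s$ or more in a given direction
with probability at most $\exp(-2s^2/(k\nu^{*2}))$. Taking
$k=\lceil\kappa\pm w\rceil$ and $s=w-1$, we get for some $c>0$ and all large
$N$
\begin{equation}\label{hoef}
\eta\le2e^{-c\sqrt N}.
\end{equation}
In particular, $\zeta/\kappa\to1$ in probability and $\E\zeta\sim\kappa$.

\head{Lemma 2.1.} {\it Let $J_n=\I\{R_n>0,\ |X_n-\kappa|>w\}$. Then
$\av{J_n}\le\eta(1+\varrho Q_N)$.}

\head{Proof.} To each $n\le P$ with $J_n=1$ we assign a message $i$ with
$|\zeta_i-\kappa|>w$. If $X_n<\kappa-w$, take a message refused during the
$n$th service. It has $\zeta_i<\xi_i\le X_n+1$, so $\zeta_i\le X_n$. If
$X_n>\kappa+w$, take the last message before the $n$th departure that raised
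the number present from $X_n$ to $X_n+1$. It has $\zeta_i\ge X_n$. Upward and
downward steps between two adjacent levels alternate, so no message is
assigned twice.

All these messages are among the first $T=1+A_1+\dots+A_{P_N}$. Being a
function of the $A_n$, the number $T$ is independent of the thresholds.
Therefore $\E\sum_{n\le P}J_n\le\eta\,\E T=\eta(1+\varrho Q_N)$, while
$\E P\ge1$. \done

\section{Auxiliary result. The balance identity}

Assume that $\varrho>1$, or that $\varrho=1$ and $\varrho_2<\infty$. Let
$\varphi$ be the least positive root of $a(z)=z$. By convexity, $\varphi<1$ in
the first case and $\varphi=1$ in the second. For integers $x\ge0$ define
\[
h(x)=\sum_{j=0}^{x-1}\varphi^j,\qquad g(x)=\sum_{j=0}^{x-1}h(j),\qquad
m=\E g(A).
\]
From $h(x+j)=h(x)+\varphi^xh(j)$ we obtain
\begin{equation}\label{add}
g(x+y)=g(x)+y\,h(x)+\varphi^xg(y).
\end{equation}

\head{Lemma 3.1.} {\it We have $(1-\varphi)m=\eps$,
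$e^{-\varrho}\le m<\infty$, and}
\begin{equation}\label{bal}
m=\av{R_n\,h(X_n)}+\av{\varphi^{X_n}g(R_n)}.
\end{equation}

\head{Proof.} We have $\E h(A)=1$. Indeed, this is the equation
$a(\varphi)=\varphi$ when $\varphi<1$, and the equation $\varrho=1$ when
$\varphi=1$. In the first case $(1-\varphi)g(x)=x-h(x)$ gives
$(1-\varphi)m=\eps$. In the second case $m=\varrho_2/2$ and $\eps=0$. For
$x\ge1$ we have $g(x)\ge h(x-1)\ge h(x)-1$, so
$m\ge\E h(A)-\PP\{A\ge1\}=\PP\{A=0\}\ge e^{-\varrho}$.

Since $\eps h(x)=m(1-\varphi^x)$, relation \eqref{add} yields
\[
\E g(x+A)=g(x)+(1+\eps)h(x)+\varphi^xm=g(x+1)+m .
\]
Take $x=(X_{n-1}-1)^+$. As $g(0)=g(1)=0$, it follows from \eqref{rec} that
\[
\E[g(X_n+R_n)\mid{\cal F}_{n-1}]=g(X_{n-1})+m .
\]
Multiply by $\I\{P\ge n\}$, take expectations and sum over $n$. Because
$X_0=X_P=0$, the result is $\av{g(X_n+R_n)}=\av{g(X_n)}+m$. Now expand the
left side by \eqref{add} and cancel the finite term $\av{g(X_n)}$. \done

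\section{Asymptotics of the busy-period characteristics}

Consider the following condition as $N\to\infty$:
\begin{equation}\label{H}
\eps\ge0,\quad \eps\kappa\to C\in[0,\infty),\quad \varrho_2\to\rt,\quad
A^2\mbox{ is uniformly integrable.}
\end{equation}
Here $\rt\ge1$, since $\varrho_2\ge\varrho^2$. Put
\[
\theta=\frac{C}{1-e^{-2C/\rt}}\quad(C>0),\qquad\qquad
\theta=\frac{\rt}2\quad(C=0).
\]

\head{Theorem 4.1.} {\it Under \eqref{H},}
\[
\kappa r\to\theta,\qquad \frac{\E P}{\kappa}\to\frac{e^{2C/\rt}}{\theta},
\qquad \E R\to e^{2C/\rt}.
\]

\head{Proof.} By Lemma 3.1, $1-\varphi\le\eps e^\varrho\to0$. Hence
$g(x)\to\binom x2$ for each $x$, while $0\le g(x)\le\binom x2$. Uniform
integrability gives $m\to\rt/2$, and so
$\kappa(1-\varphi)=\kappa\eps/m\to2C/\rt$. Consequently, uniformly for
$|x-\kappa|\le w$,
\begin{equation}\label{slope}
\frac{h(x)}\kappa\to\int_0^1e^{-2Cs/\rt}\,{\rm d}s=\frac{\rt}{2\theta}.
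\end{equation}

Suppose for the moment that $\av{J_n}=o(N^{-2})$. By the Cauchy--Schwarz
inequality, $\av{R_nJ_n}\le(\E A^2\av{J_n})^{1/2}=o(1/N)$. We always have
$h(X_n)\le N$, and \eqref{slope} applies to $X_n$ when $R_n>0$ and $J_n=0$.
Thus \eqref{bal} becomes
\[
\frac{\rt}2+o(1)=\Big(\frac{\rt}{2\theta}+o(1)\Big)\kappa r
+\av{\varphi^{X_n}g(R_n)} .
\]
The last term is nonnegative, so $r=O(1/N)$. Since $R_n\le A_n$, that term is
then at most
\[
\av{R_n^2}\le\sqrt N\,r+\E[A^2;A>\sqrt N]\to0 .
\]
Therefore $\kappa r\to\theta$. By \eqref{wald},
$\kappa/\E P=\kappa r-\kappa\eps\to\theta-C=\theta e^{-2C/\rt}$. Together with
$\E R=r\,\E P$, this gives the other two limits.

It remains to check the supposition. If $\nu_1\equiv1$, all thresholds equal
$N$ and $J_n=0$, so the theorem is proved for the constant threshold $N$. In
general $\eps N$ is bounded, and this case, applied along subsequences on
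which $\eps N$ converges, shows that $Q_N=O(N)$. Lemma 2.1 and \eqref{hoef}
now give $\av{J_n}=O(Ne^{-c\sqrt N})$. \done

Thus $\E P\sim(e^{2C/\rt}-1)/\eps$ if $C>0$, and $\E P\sim2\E\zeta/\rt$ if
$C=0$. The latter case includes fixed $\lambda$ and $B$ with $\varrho=1$ and
$\varrho_2<\infty$.

\head{Theorem 4.2.} {\it Fix $\lambda$ and $B$, and let $N\to\infty$. If
$\varrho<1$, then $\E P\to1/(1-\varrho)$ and $\E R\to0$. If $\varrho\ge1$,
then $\E P\to\infty$.}

\head{Proof.} As $k\to\infty$, $P_k$ increases to the number served in a busy
period without refusals. This is the total progeny of a branching process with
offspring $A$, and has mean $\sum_{j\ge0}\varrho^j$. Apply \eqref{sand} and
\eqref{wald}. \done

\section{Asymptotics of the loss probability}

\head{Theorem 5.1.} {\it Under \eqref{H}, for any $p=p(N)\in[0,1]$,}
\begin{equation}\label{main}
\Pi=p+(1-p)\,\frac{\theta+o(1)}{\kappa}.
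\end{equation}

\head{Proof.} By \eqref{Pi}, $\Pi=p+(1-p)r/(1+r)$, and $\kappa r\to\theta$ by
Theorem 4.1. \done

{\bf Proof of the theorem of Section 1.4.} A bound on $\varrho_3$ bounds
$\E A^3$, so $A^2$ is uniformly integrable. Since $\zeta/\kappa\to1$ in
probability, $\eps\zeta\to C$ implies $\eps\kappa\to C$. Hence \eqref{H}
holds. For $C>0$ and $p\to0$, formula \eqref{main} reads
\[
\Pi=p+\frac{e^{2C/\rt}}{e^{2C/\rt}-1}\,\eps+o(\eps),
\]
which contains both $(i)$ and $(ii)$. \done

For $C=0$ and $p\to0$ we get $\Pi=p+\rt/(2\E\zeta)+o(1/N)$, which gives
[1, Theorem 5.4$(i)$]. For a fixed load, use \eqref{wald} to write \eqref{Pi}
as
\begin{equation}\label{exact}
\Pi=\frac{p+\eps}{\varrho}+\frac{1-p}{\varrho(1+\varrho\,\E P)} .
\end{equation}
With $\lambda$, $B$ and $p$ fixed, Theorem 4.2 shows that $\Pi\to p$ if
$\varrho\le1$, and $\Pi\to(p+\eps)/\varrho$ if $\varrho>1$.

\head{Note.} With dependent thresholds the busy cycles need not be
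regenerative, so the long run requires a separate remark. Replace $P$ in the
averages by a deterministic number $t$ of services. Then $(p+r)/(1+r)$ is the
expected number of losses divided by the expected number of messages served or
refused, up to the $t$th departure. The right side of \eqref{bal} gains the
term $\E g(X_t)/t\le N^2/t$. In Lemma 2.1 take $T=t+A_1+\dots+A_t$, which
gives $\av{J_n}\le\eta(1+\varrho)$. The proof of $\kappa r\to\theta$ then
applies to every $t=t(N)$ with $t/N^2\to\infty$. So \eqref{main} also holds
for the upper and lower limits of this loss ratio as $t\to\infty$.

\section{Remainder terms for a capacity drawn once}

\head{6.1. A constant capacity.}

\head{Theorem 6.1.} {\it In $(i)$ and $(ii)$ let $\lambda$ and $B$ be fixed
and $k\to\infty$.

$(i)$ If $\varrho=1$ and $\varrho_2<\infty$, then
$Q_{k+1}-Q_k\to2/\varrho_2$.

$(ii)$ If $\varrho>1$, then
$Q_k-\varphi^{-k}/(1-a'(\varphi))\to1/(1-\varrho)$.

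$(iii)$ If $\varrho\ge1$ and $\varrho_3<\infty$, then for every $k\ge1$}
\[
0\le\varphi^kQ_k-h(k)/m\le e^{2\varrho}\varrho_3/6 .
\]

Parts $(i)$ and $(ii)$ are the results of Postnikov and Tak\'acs quoted in
[1]. Part $(iii)$ is a bound of the type of Lorden's inequality [9]. The
generating function used below is classical (see [13], [4]), and the
subsequence argument is that of Erd\H os, Feller and Pollard [5].

\head{Proof.} The first service leaves $\min(A,k)$ messages, and a descent
from $j$ to $j-1$ takes $Q_{k-j+1}$ services on average. Hence
$Q_k=1+\sum_{j=1}^k\PP\{A\ge j\}Q_{k-j+1}$. Put $W_k=Q_k$ for $k\ge1$ and
$W_k=0$ for $k\le0$. In formal power series the recurrence says that
$\sum W_kz^k=z/(a(z)-z)$.

Polynomial division gives
\[
z^x=1+(z-1)h(x)+(1-z)(\varphi-z)\sum_{j\ge0}h((x-1-j)^+)z^j .
\]
Put $x=A$, take expectations, and write $t_j=\E h((A-1-j)^+)$ and
$t(z)=\sum t_jz^j$. Then
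\begin{equation}\label{fac}
a(z)-z=(1-z)(\varphi-z)t(z).
\end{equation}
The $t_j$ decrease strictly, because $A$ is unbounded. Also $\sum t_j=m$,
$t_0=a(0)/\varphi\ge e^{-\varrho}$, and
$\sum jt_j\le\E\binom A3=\varrho_3/6$, the last because $h(x)\le x$.

Let $u_k=\varphi W_{k+1}-W_k$. By \eqref{fac},
$u(z)=\sum u_kz^k=1/((1-z)t(z))$. Comparing coefficients and then taking
differences, we find
\begin{equation}\label{ren}
\sum_{j\ge0}t_ju_{k-j}=1\quad(k\ge0),\qquad
u_k=\sum_{j\ge1}\frac{t_{j-1}-t_j}{t_0}\,u_{k-j}\quad(k\ge1).
\end{equation}
The second relation gives $u_k\ge0$, and the first then gives
$u_k\le1/t_0\le e^\varrho$. Let $\ell$ be the upper or the lower limit of
$u_k$. Choose a subsequence along which $u_k\to\ell$ and $u_{k-j}\to\ell_j$
for every $j\ge1$. The weights in the second relation are positive and sum to
1, so dominated convergence forces $\ell_j=\ell$ for all $j$. The first
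relation now gives $m\ell=1$. Thus $u_k\to1/m$, which proves $(i)$.

If $\varphi<1$, then
\[
W_k=\sum_{j=0}^{k-1}u_j\varphi^{j-k}
=\varphi^{-k}u(\varphi)-\sum_{j\ge0}u_{k+j}\varphi^j .
\]
The last sum tends to $1/(m(1-\varphi))=1/\eps$. Differentiating \eqref{fac}
at $\varphi$ shows that $u(\varphi)=1/(1-a'(\varphi))$. This proves $(ii)$.

The first expression for $W_k$ is valid for all $\varphi\le1$ and gives
$W_k\le e^\varrho\varphi^{-k}h(k)$. Hence
$W_k-W_{k-1}=(1-\varphi)W_k+u_{k-1}$ lies between 0 and
$e^\varrho\varphi^{-k}$. By \eqref{fac},
$\sum_jt_jW_{k-j}=\varphi^{-k}h(k)$. Therefore
\[
0\le mW_k-\varphi^{-k}h(k)=\sum_jt_j(W_k-W_{k-j})
\le e^\varrho\varphi^{-k}\varrho_3/6 ,
\]
and $(iii)$ follows from $m\ge e^{-\varrho}$. \done

\head{6.2. A random capacity drawn once.}
Suppose that $\zeta_1=\zeta_2=\cdots$. Then $\E P=\E Q_\zeta$, where
$\lfloor N/\nu^*\rfloor\le\zeta\le N$. Averaging Theorem 6.1 gives the
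following, with $\lambda$ and $B$ fixed in the first two lines:
\begin{align*}
\E P&=\frac{\E\varphi^{-\zeta}}{1-a'(\varphi)}+\frac1{1-\varrho}+o(1)
 &&(\varrho>1),\\
\E P&=\frac{2\E\zeta}{\varrho_2}+O(1)&&(\varrho=1,\ \varrho_3<\infty),\\
\E P&=\frac{\E\varphi^{-\zeta}-1}{\eps}+O(1)
 &&(\eps>0;\ \eps N\mbox{ and }\varrho_3\mbox{ bounded}).
\end{align*}
For this system the first line corrects [1, (4.3)]. The second improves the
remainder $O(\log N)$ of [1, (4.4)], and the third corrects
[1, (4.8), (4.12)].

The expansions of $\E R$ and $\Pi$ follow from \eqref{wald} and
\eqref{exact}. In particular, $\Pi=p+(1-p)/(1+\E P)$ when $\varrho=1$. If
$\varrho_3<\infty$, this equals $p+(1-p)\varrho_2/(2\E\zeta)+O(N^{-2})$, which
sharpens [1, Theorem 5.2] for this system. For a constant capacity $k$, with
$\varrho=1$ and $\varrho_2<\infty$, Theorem 6.1$(i)$ gives
$\Pi_{k+1}-\Pi_k=-(1-p)\varrho_2/(2k^2)+o(k^{-2})$. This is
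[1, Theorem 5.5].

\head{6.3. Why the restriction and the corrections are needed.}
Let the service times be exponential. Then $\varrho_2=2\varrho^2$,
$Q_k=1+\varrho+\dots+\varrho^k$, and $\varphi=1/\varrho$ for $\varrho\ge1$.

\head{Example 1.} Let $\nu_1$ be nonconstant. With independent thresholds the
queue is a birth-and-death process. The values of $\E P$ for independent and
for equal thresholds are, respectively,
\[
\sum_{k\ge0}\varrho^k\prod_{j=1}^k\PP\{\zeta\ge j\}\qquad\mbox{and}\qquad
\sum_{k\ge0}\varrho^k\,\PP\{\zeta\ge k\}.
\]
At $\varrho=1$ the second is $1+\E\zeta$. It exceeds the first by at least
$\sum_k\PP\{\zeta\ge k\}\PP\{\zeta<k-1\}$, and by the central limit theorem
this is at least a positive multiple of $\sqrt N$. So
[1, (2.10), (4.4), (5.4)] fail for independent thresholds.

For fixed $\varrho>1$, both sums are at least $\varrho^{\kappa-o(N)}$ by
\eqref{hoef}. On the other hand, Cram\'er's large deviation theorem gives
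$\PP\{\zeta\le(1-\delta)\kappa\}\ge e^{-c'\delta^2N}$ for small fixed
$\delta>0$ and large $N$, with $c'$ independent of $\delta$. For small enough
$\delta$ it follows that $1/\E\varphi^\zeta\le\varrho^{(1-\delta/2)\kappa}$.
Thus [1, (4.3), (4.7)], which have $1/\E\varphi^\zeta$ in place of
$\E\varphi^{-\zeta}$, fail in both systems.

\head{Example 2.} Take the constant capacity
$k=\lfloor C/\eps+\eps^{-3/4}\rfloor$, so that
$\E P=((1+\eps)^{k+1}-1)/\eps$. As $\eps\downarrow0$, we have
$\E P-(e^C-1)/\eps\to\infty$ if $C>0$, and $\E P-k\to\infty$ if $C=0$. Hence
the remainders $O(1)$ in [1, (4.8), (4.12)] are too small. If $C=0$ and
$p=\sqrt\eps$, then $\Pi-p\sim\eps^{3/4}$, contrary to
[1, Theorem 5.4$(ii)$]. Finally, fix $\varrho>1$ and $p<1$, and let a constant
capacity tend to infinity. Formula [1, (5.3)] eventually places $\Pi$ below
$(p+\eps)/\varrho$, which contradicts \eqref{exact}.

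\medskip
These examples do not affect the theorem of Section 1.4, which holds as stated
in [1].

\section*{References}
\begin{list}{}{\leftmargin=2.2em\labelwidth=1.8em\itemsep=2pt}
\item[{[1]}] {\sc V. M. Abramov}, {\em Asymptotic behavior of the number of
lost messages}. SIAM J. Appl. Math. 64 (2004) pp. 746--761;
arXiv:math/0505596. Formula numbers refer to the arXiv version.

\item[{[2]}] {\sc V. M. Abramov}, {\em Tak\'acs' asymptotic theorem and its
applications: A survey}. Acta Appl. Math. 109 (2010); arXiv:0712.2480.

\item[{[3]}] {\sc S. Asmussen and M. Pihlsg{\aa}rd}, {\em Loss rates for
L\'evy processes with two reflecting barriers}. Math. Oper. Res. 32 (2007)
pp. 308--321.

\item[{[4]}] {\sc F. Avram and M. Vidmar}, {\em First passage problems for
upwards skip-free random walks via the $\Phi,W,Z$ paradigm}. arXiv:1708.06080.

\item[{[5]}] {\sc P. Erd\H os, W. Feller and H. Pollard}, {\em A property of
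power series with positive coefficients}. Bull. Amer. Math. Soc. 55 (1949)
pp. 201--204.

\item[{[6]}] {\sc W. Hoeffding}, {\em Probability inequalities for sums of
bounded random variables}. J. Amer. Statist. Assoc. 58 (1963) pp. 13--30.

\item[{[7]}] {\sc D. Hurtado-Lange and S. T. Maguluri}, {\em Transform methods
for heavy-traffic analysis}. arXiv:1811.05595.

\item[{[8]}] {\sc J. F. C. Kingman}, {\em Some inequalities for the queue
$GI/G/1$}. Biometrika 49 (1962) pp. 315--324.

\item[{[9]}] {\sc G. Lorden}, {\em On excess over the boundary}. Ann. Math.
Statist. 41 (1970) pp. 520--527.

\item[{[10]}] {\sc M. Miyazawa}, {\em Palm problems arising in BAR approach
and its applications}. arXiv:2308.03553.

\item[{[11]}] {\sc A. G. Postnikov}, {\em Tauberian Theory and Its
Applications}. Proc. Steklov Inst. Math. 144 (1979).

\item[{[12]}] {\sc M. A. Subhankulov}, {\em Tauberian Theorems with
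Remainder}. Nauka, Moscow, 1976. (In Russian.)

\item[{[13]}] {\sc L. Tak\'acs}, {\em Combinatorial Methods in the Theory of
Stochastic Processes}. Wiley, New York, 1967.

\item[{[14]}] {\sc J. Tomk\'o}, {\em One limit theorem in the queueing problem
as input rate increases infinitely}. Studia Sci. Math. Hungar. 2 (1967)
pp. 447--454. (In Russian.)

\item[{[15]}] {\sc W. Whitt}, {\em Heavy-traffic limits for loss proportions
in single-server queues}. Queueing Systems 46 (2004) pp. 507--536.

\item[{[16]}] {\sc R. W. Wolff}, {\em Losses per cycle in a single-server
queue}. J. Appl. Probab. 39 (2002) pp. 905--909.
\end{list}

\end{document}
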